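\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tg}{\mathcal{T}}
\newcommand{\brs}{\mathcal{R}}
\newcommand{\env}{\widehat{\mathcal{R}}}
\newcommand{\tube}{\bar{\mathcal{S}}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\title{Tight Envelopes from State-Augmented Linear Games with
Sup-Norm Antagonistic Error: Existence and Dimension Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
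\maketitle

\begin{abstract}
Sharpless, Chow and Herbert showed that a state-augmented (SA) linear game,
in which an adversary plays the model error, gives a conservative envelope
of a nonlinear backward reachable set. Their theorem does not bound the
conservatism, and the model error generally cannot be made small. We prove
that the envelope can nevertheless be made arbitrarily tight. Consider a
finite-horizon \textit{Avoid} game with bounded, Lipschitz, input-affine
dynamics and compact convex input sets. For every $\eps\in(0,1]$ there are a
lifting, a time-invariant linear model and a convex augmented target, all
depending on the game, whose envelope under sup-norm error lies between the
avoid sets of the target and of its $\eps$-neighborhood. If the control set
is a polytope in $\R^m$ with $q\ge2$ vertices, $O(mq\log q/\eps^2)$ added
observables suffice. The constant depends on the horizon and the bounds on
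the dynamics, and not otherwise on the state dimension. In the worst case the
augmented dimension must be $\Omega(q+1/\eps)$ for small $\eps$, and without
control the order $1/\eps$ is optimal. With a convex-hull error set and no
bound on dimension, one lifting and model serve all games with given bounds,
domain and control set. For \textit{Reach} games, convex inner targets can
give an empty envelope for every lifting, while lifting the complement of the
target restores tightness. The tightness results concern the value of the
linear game, which the Hopf formula need not attain.
\end{abstract}

\section{Preamble}

Hamilton-Jacobi reachability (HJR) determines the states from which a
controller can reach or avoid a target whatever a bounded disturbance does
\cite{mitchell}. These states are read from the value of a differential game.
Grid methods for that value have a cost exponential in the state dimension,
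while certain linear games can be solved one state at a time by the Hopf
formula \cite{darbon}. This has motivated safe linear substitutes for
nonlinear games.

One such substitute hands the linearization error to the adversary
\cite{envelopes}. Sharpless, Chow and Herbert \cite{source} carried this
construction to state-augmented (SA) systems and proved that the resulting
envelope is conservative for every lifting and every linear model. Related
inclusions hold in discrete time \cite{balim}, where lifted models can also
be compared through a simulation preorder \cite{aspeel}.

These guarantees do not say how much is lost. It is suggested in
\cite{source} that the envelope approaches the truth in high dimension
because the model error tends to zero. With inputs, however, exact linear
liftings exist only under strong structural conditions \cite{heeg,shang}, and
the error can be bounded below uniformly over all liftings (see
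\eqref{floor}). Recently, Sutavani and Vaidya \cite{sutavani} bounded the
value from both sides in Koopman eigenfunction coordinates. Their convergence
statement assumes that the input residuals vanish. We know of no earlier
theorem showing that antagonistic-error envelopes can be made tight for
general nonlinear games.

In this paper we prove such a theorem, with a bound on the number of
observables (Theorem~\ref{thm:main}). The error stays large, but is arranged
so that the adversary gains almost nothing from it. The proof, in
Sec.~\ref{sec:proof}, borrows several known devices: control with a guide
\cite{krasovskii}, smoothing after a perturbation of the dynamics
\cite{krylov}, Jackson kernels, and the coupled inequalities and extremal
switching law of Lyapunov--Metzler theory \cite{geromel}. Like converse
theorems for barrier certificates \cite{prajna}, it establishes what a
method is capable of certifying. In Sec.~\ref{sec:demo}, three explicit
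systems show what no lifting can do.

The contributions are:
\begin{enumerate}
\item a two-sided version of the \textit{Avoid} guarantee of \cite{source},
within the construction of that paper with the sup-norm, using a number of
added observables that does not depend on the state dimension;
\item a version for any $C^1$-dense dictionary, with a convex-hull error set,
in which the lifting and model are chosen without knowing the value;
\item lower bounds on the augmented dimension, valid for all liftings and
linear models; and
\item a counterexample to convergence of the \textit{Reach} envelope of
\cite{source}, and a tight replacement for it.
\end{enumerate}

\section{Preliminaries}

We consider, on a horizon $[0,T]$, the system
\begin{equation}
\dot x=f(x,u,d)\triangleq f_x(x)+h_1(x)u+h_2(x)d,\qquad x\in\X\triangleq\R^n,
\label{dyn}
\end{equation}
with measurable inputs in nonempty compact convex sets $\U\subset\R^m$ and
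$\D$. We write $|\cdot|$ for the Euclidean norm and assume that, for some
$M\ge1$,
\begin{equation}
|f|\le M,\qquad |f(x,u,d)-f(x',u',d)|\le M(|x-x'|+|u-u'|)
\label{lip}
\end{equation}
on $\X\times\U\times\D$. Locally Lipschitz dynamics satisfy \eqref{lip} after
a cutoff outside a ball containing the trajectories of interest. Trajectories
are denoted by $\xi$. Inequalities between vectors are componentwise.

\subsection{Hamilton-Jacobi Reachability Problem}

The disturbance plays a non-anticipative strategy
$\mathfrak d:u(\cdot)\mapsto d(\cdot)$. For a target $\tg$ and trajectories
with $\xi(t)=x$, the \textit{Reach} and \textit{Avoid} sets are
\[
\brs(\tg,t)\triangleq\{x\mid\forall\mathfrak d\ \exists u(\cdot):\xi(T)\in\tg\},
\qquad
\brs^-(\tg,t)\triangleq\{x\mid\exists\mathfrak d\ \forall u(\cdot):\xi(T)\in\tg\}.
\]
Directly from the definitions,
\begin{equation}
\brs(\tg,t)=\X\setminus\brs^-(\X\setminus\tg,t).
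\label{compl}
\end{equation}
A sample-and-hold feedback played against a non-anticipative strategy
determines a signal $u(\cdot)$, one interval at a time. We may therefore use
such feedbacks to exhibit controls.

From now on $\tg$ is closed and nonempty, and
$\tg_\eps\triangleq\{x\mid\dist(x,\tg)\le\eps\}$. For $t\le T$ let
\[
\rho(x,t)\triangleq\inf_{\mathfrak d}\sup_{u(\cdot)}\dist(\xi(T),\tg).
\]
Thus $x\notin\brs^-(\tg_\eps,t)$ implies $\rho(x,t)\ge\eps$. We use the
dynamic programming principle \cite[Thm.~3.1]{evans},
\begin{equation}
\rho(x,t)=\inf_{\mathfrak d}\sup_{u(\cdot)}\rho(\xi(s),s),\qquad t\le s\le T.
\label{dpp}
\end{equation}
It is stated there for bounded Lipschitz costs, and applies here by
truncation because speeds are bounded. Gronwall's inequality and \eqref{dpp}
give, for $t,t'\in[-2,T]$,
\begin{equation}
|\rho(x,t)-\rho(x',t')|\le\Lambda(|x-x'|+|t-t'|),\qquad
\Lambda\triangleq Me^{M(T+2)}.
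\label{rholip}
\end{equation}

\subsection{State Augmented Systems}

Fix compact sets $\X_0\subseteq\Omega$, with $\Omega\cap\tg\ne\emptyset$,
such that
\begin{equation}
\text{every trajectory with $\xi(t)\in\X_0$, $t\in[0,T]$, and
$\xi(T)\in\tg$ lies in $\Omega$ on $[t,T]$.}
\label{domain}
\end{equation}
For compact $\tg$, the choice in \cite{source} is $\X_0=\Omega=\tube$. Here
$\tube$ is the backward feasible tube, the set of states that some pair of
inputs takes to $\tg$ in time at most $T$.

A \textit{lifting} is a $C^1$ map $\Psi:\X\to\G\triangleq\R^{n_k}$ whose
first $n$ components are $x$. The other $n_k-n$ components are the
\textit{added observables}. A linear model and its residual are
\[
\kappa(g,u,d)\triangleq Kg+L_1u+L_2d,\qquad
r(x,u,d)\triangleq\nabla\Psi(x)f(x,u,d)-\kappa(\Psi(x),u,d).
\]
An \textit{SA game} consists of $\Psi$, $\kappa$, a compact convex error set
$\E\supseteq r(\Omega\times\U\times\D)$, and a compact augmented target
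$\tg_\G\supseteq\Psi(\tg\cap\Omega)$. Its dynamics are
\begin{equation}
\dot g=\kappa(g,u,d)+\omega,\qquad u\in\U,\quad d\in\D,\quad\omega\in\E,
\label{sa}
\end{equation}
where the adversary chooses $(d,\omega)$ non-anticipatively. Let $J_\G$ be
any continuous function with $\{J_\G\le0\}=\tg_\G$. The value and the
\textit{envelope} are
\[
V^-_\G(g,t)\triangleq\inf_{\text{strategies}}\ \sup_{u(\cdot)}J_\G(g(T)),
\qquad
\env(t)\triangleq\{x\in\X_0\mid V_\G^-(\Psi(x),t)\le0\}.
\]
In \cite{source}, $\E$ is the ball whose radius is the maximum residual, and
the theorem there does not fix the norm. For the sup-norm this is
\begin{equation}
\E=\{\omega\mid\|\omega\|_\infty\le\delta^*\},\qquad
\delta^*\triangleq\max_{\Omega\times\U\times\D}\|r\|_\infty .
\label{ball}
\end{equation}
In set form, the \textit{Avoid} guarantee of that paper is as follows.

\begin{Theorem}[Sharpless, Chow and Herbert {\cite[Thm.~2]{source}}]
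\label{thm:old}
For every SA game and $t\in[0,T]$, $\ \brs^-(\tg,t)\cap\X_0\subseteq\env(t)$.
\end{Theorem}

The short argument is recalled after Lemma~\ref{lem:mix}, since we allow
general $\E$ and $\Omega$. Note that the first $n$ components of
$r(x,u,d)-r(x,u',d)-r(x',u,d)+r(x',u',d)$ do not depend on $\Psi$ or
$\kappa$. Hence, for $x,x'\in\Omega$ and $u,u'\in\U$,
\begin{equation}
\delta^*\ge\tfrac14\|(h_1(x)-h_1(x'))(u-u')\|_\infty .
\label{floor}
\end{equation}
A general converse to Theorem~\ref{thm:old} therefore cannot rest on
$\delta^*\to0$.

\section{RESULTS}

Call an SA game \textit{$\eps$-tight} if
\begin{equation}
\brs^-(\tg,t)\cap\X_0\ \subseteq\ \env(t)\ \subseteq\ \brs^-(\tg_\eps,t)
\qquad\text{for all }t\in[0,T].
\label{tight}
\end{equation}

The size of a tight game is governed by the shape of $\U$. A point $v\in\U$
is \textit{exposed} if some vector $\nu$ satisfies $\nu\cdot(v-u)>0$ for all
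$u\in\U\setminus\{v\}$. Let $q(\sigma)$ be the least number of exposed points
whose convex hull is within Hausdorff distance $\sigma$ of $\U$. It is finite
because $\U$ is the closed convex hull of its exposed points
\cite[Sec.~18]{rockafellar}. For a polytope it is at most the number of
vertices.

\begin{Theorem}\label{thm:main}
Assume \eqref{lip} and \eqref{domain}. There are constants $C_0,C$, depending
only on $M$ and $T$, with the following property. Let $\eps\in(0,1]$ and
$q=q(\eps/C_0)$. Then there is an $\eps$-tight SA game in which $\Psi$ is
smooth, $\E$ is the ball \eqref{ball}, $\tg_\G$ is a convex polytope, and
\begin{equation}
n_k-n\ \le\ C\,\frac q\eps\Big(1+\frac{m\ln q}{\eps}\Big).
\label{count}
\end{equation}
Moreover, the sample-and-hold feedback \eqref{law}, which compares $q$ linear
functions of $\Psi(\xi)$, gives $\xi(T)\notin\tg$ for every disturbance,
every $t\in[0,T]$ and every initial state in
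$\X_0\setminus\brs^-(\tg_\eps,t)$.
\end{Theorem}

The proof has three steps. First, we associate with each of $q$ exposed
controls a function measuring how long that control may safely be held
(Lemmas~\ref{lem:budget} and \ref{lem:smooth}). Second, we filter these
functions in time. This produces finitely many functions of $x$ alone, whose
derivatives are bounded \textit{below} by an affine model
(Lemmas~\ref{lem:kernel} and \ref{lem:obs}). Third, we shift the model so
that this lower bound is the lowest corner of the error cube. The controller
uses only nonnegative combinations of the observables, so no other point of
the cube is worse for it (Lemma~\ref{lem:switch}).

For the \textit{Reach} game, \cite{source} uses a compact inner target
$\tg_\G^{\rm in}$ with $\Psi^{-1}(\tg_\G^{\rm in})\subseteq\tg$. This set is
convex, since the terminal costs there are convex. A state $x$ is certified
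when $V_\G(\Psi(x),t)\le0$, where
$V_\G\triangleq\sup_{\text{strategies}}\inf_{u(\cdot)}J^{\rm in}_\G(g(T))$
and $J^{\rm in}_\G$ is continuous with
$\{J^{\rm in}_\G\le0\}=\tg_\G^{\rm in}$. This envelope has no analogue of
Theorem~\ref{thm:main}.

\begin{Proposition}\label{prop:reach}
There is a planar game with a disk target for which $\tube$ is an annulus and
$\brs(\tg,0)$ contains its interior, but $V_\G(\Psi(x),0)>0$ for all
$x\in\tube$. This holds for every lifting, every linear model, every compact
convex $\E\supseteq r(\tube\times\U\times\D)$ and every compact convex inner
target.
\end{Proposition}

The remedy is to lift the complement of the target. The next statement is
immediate from Theorem~\ref{thm:main} and \eqref{compl}.

\begin{Corollary}[Tight \textit{Reach} Envelopes]\label{cor:reach}
Let $\tg'\triangleq\X\setminus\operatorname{int}\tg$, and let $\Omega$ meet
$\tg'$ and contain all points within distance $MT$ of $\X_0$. The SA game
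that Theorem~\ref{thm:main} gives for $\tg'$ satisfies
\[
\brs(\tg_{-\eps},t)\cap\X_0\ \subseteq\ \X_0\setminus\env(t)\ \subseteq\
\brs(\tg,t),\qquad t\in[0,T],
\]
where $\tg_{-\eps}\triangleq\{x\mid\dist(x,\tg')>\eps\}$. Its feedback takes
every state of the leftmost set to $\tg$ at time $T$.
\end{Corollary}

The lifting in Theorem~\ref{thm:main} is built from $\rho$, so the theorem is
not an algorithm for finding $\rho$. This dependence can be removed if we give
up \eqref{count} and use the smallest convex error set.

\begin{Corollary}[Fixed Dictionaries]\label{cor:dict}
Let $\phi_1,\phi_2,\dots\in C^1(\X)$ be such that their span approximates
every smooth function, together with its gradient, uniformly on $\Omega$.
For each $\eps\in(0,1]$ there are a linear model and a lifting, each of whose
added observables is zero or some $\phi_j$, that depend only on this
dictionary and on $\Omega,\U,M,T,\eps$. For all $f,\tg,\X_0$ satisfying
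\eqref{lip} and \eqref{domain}, they form an $\eps$-tight SA game with
\[
\E=\conv r(\Omega\times\U\times\D),\qquad \tg_\G=\conv\Psi(\tg\cap\Omega).
\]
\end{Corollary}

Finally, the dimension must depend on both the control set and the accuracy.
Let $h_\U(\nu)\triangleq\max_{u\in\U}\nu\cdot u$. Let $q_*(\eps)$ be the
largest number of pairwise disjoint caps
$\{u\in\U\mid\nu\cdot u>h_\U(\nu)-2\eps\}$ with $|\nu|=1$.

\begin{Theorem}\label{thm:lower}
Let $\U$ lie in the unit ball and $\eps\in(0,1/2]$. There are games with
control set $\U$, $M=6$, $T\le4$, compact targets and $\X_0=\Omega=\tube$ as
follows.
\begin{enumerate}
\item[(a)] In one game, with $n=m+1$, every $\eps$-tight SA game has
$n_k\ge q_*(\eps)-1$, even if $\tg_\G$ is not convex.
\item[(b)] In another, with $n=4$, every $\eps$-tight SA game with convex
$\tg_\G$ has $n_k\ge c_*/\eps-1$, where $c_*>0$ is an absolute constant.
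\end{enumerate}
\end{Theorem}

For a polytope with $q$ vertices, $q_*(\eps)=q$ when $\eps$ is small. For the
unit ball, nets of the sphere at scale $\sqrt\eps$ show that $q(\eps)$ and
$q_*(\eps)$ both have order $\eps^{-(m-1)/2}$. For small $\eps$, and up to
factors depending on $M,T,m$, the worst-case number of added observables with
convex $\tg_\G$ is therefore bounded as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
control set & necessary & sufficient\\
\hline
a point (no control) & $\eps^{-1}$ & $\eps^{-1}$\\
polytope with $q\ge2$ vertices & $q+\eps^{-1}$ & $\eps^{-2}q\ln q$\\
unit ball, $m\ge2$ & $\eps^{-(m-1)/2}+\eps^{-1}$ & $\eps^{-(m+3)/2}\ln(1/\eps)$\\
\hline
\end{tabular}
\end{center}
For fixed $M$ and $T$, it is thus the dimension of the control, and not that
of the state, that enters the exponent.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first record what the adversary of any SA game can imitate.

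\begin{Lemma}[Mixtures of True Motions]\label{lem:mix}
Let $u\in\U$, let $z_j\in\Omega$ and $d_j\in\D$ be finitely many points, and
let $\lambda$ be a probability vector. Put $g=\sum_j\lambda_j\Psi(z_j)$,
$d=\sum_j\lambda_jd_j$ and $\omega=\sum_j\lambda_jr(z_j,u,d_j)$. Then
$d\in\D$, $\omega\in\E$, and
\[
\kappa(g,u,d)+\omega=\sum_j\lambda_j\nabla\Psi(z_j)f(z_j,u,d_j).
\]
\end{Lemma}
\begin{proof}
The sets $\D$ and $\E$ are convex, and $\kappa$ is linear.
\end{proof}

In particular, $\Psi$ maps a true trajectory lying in $\Omega$ to a
trajectory of \eqref{sa} with the same control. Suppose $\mathfrak d$ wins the
true game from $x\in\X_0$. By \eqref{domain} all its trajectories lie in
$\Omega$. Adding the non-anticipative error
$\omega=r(\xi,u,\mathfrak d[u])$ gives $g(T)=\Psi(\xi(T))\in\tg_\G$, which
proves Theorem~\ref{thm:old}.

For the other inclusion, set
\[
c_0\triangleq\Lambda(M+6),\quad c_1\triangleq6M^2e^M\Lambda,\quad
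C_0\triangleq2c_0+c_1(T+2)+1,\quad\sigma\triangleq\eps/C_0\le\tfrac14 .
\]
Choose exposed points $v_1,\dots,v_q$ as in the definition of $q(\sigma)$,
with exposing vectors $\nu_1,\dots,\nu_q$. For a probability vector
$\beta\in\R^q$ write $v(\beta)=\sum_j\beta_jv_j$. A bar over an indexed
quantity denotes its average over $i=1,\dots,q$.

Fix $d_0\in\D$. For $t\in[-2,T]$, call $\beta$ \textit{admissible} at $(x,t)$
if
\[
\rho\big(x+\sigma f(x,v(\beta),d_0),\,t\big)>\mu(t)\triangleq
c_0\sigma+c_1\sigma(T-t).
\]
Let $\theta_i(x,t)$ be the supremum of $\beta_i$ over admissible $\beta$, or
$0$ if there is none. This function is lower semicontinuous, hence Borel.
Informally, a safe guide runs slightly ahead of the state, and
$\sigma\beta_i$ is the time for which the state still owes the control $v_i$.

By Carath\'eodory's theorem, an admissible $\beta$ can be replaced by one with
the same $v(\beta)$ and at most $m+1$ nonzero entries. Therefore
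\begin{equation}
\text{some $\beta$ is admissible at $(x,t)$}\ \implies\
\max_j\theta_j(x,t)\ge\frac1{m+1}.
\label{cara}
\end{equation}

\begin{Lemma}[Holding One Control]\label{lem:budget}
Let $[t,s]\subseteq[-2,T]$ and $d\in\D$. Let $z:[t,s]\to\X$ have constant
velocity, with $|\dot z|\le M$ and $|\dot z-f(z(\tau),v_i,d)|\le3M\sigma$
throughout. Then
\[
\theta_i(z(s),s)\ge\theta_i(z(t),t)-(s-t)/\sigma .
\]
\end{Lemma}
\begin{proof}
We may assume the right side is positive. Take $\beta$ admissible at
$(z(t),t)$ with $\beta_i>(s-t)/\sigma$. In particular $s-t<1$. Apply
\eqref{dpp} with the constant strategy $d$. This gives a control $u(\cdot)$
whose trajectory from $\xi(t)=z(t)+\sigma f(z(t),v(\beta),d_0)$ satisfies
$\rho(\xi(s),s)>\mu(t)$.

Let $\hat u(\tau)$ be the projection of $u(\tau)$ on $\conv\{v_j\}$, so that
$|\hat u-u|\le\sigma$. Define
\[
\tilde v(\tau)=v(\beta)+\frac1\sigma\int_t^\tau(\hat u-v_i),\qquad
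\zeta(\tau)=z(\tau)+\sigma f(z(\tau),\tilde v(\tau),d_0).
\]
The mean of $\hat u$ over $[t,\tau]$ lies in $\conv\{v_j\}$. Hence
$\tilde v(\tau)=v(\beta^\tau)$ for a probability vector $\beta^\tau$ with
$\beta^\tau_i\ge\beta_i-(\tau-t)/\sigma$.

The curve $\zeta$ is Lipschitz and $\zeta(t)=\xi(t)$. Almost everywhere,
\begin{align*}
|\dot\zeta-\dot z-h_1(z)(\hat u-v_i)|&\le M^2\sigma,\\
|\dot z+h_1(z)(\hat u-v_i)-f(z,\hat u,d)|&\le3M\sigma,\\
|f(z,\hat u,d)-f(\zeta,u,d)|&\le M(M+1)\sigma .
\end{align*}
So $|\dot\zeta-f(\zeta,u,d)|\le6M^2\sigma$, and Gronwall's inequality gives
$|\zeta(s)-\xi(s)|\le6M^2e^M\sigma(s-t)$. By \eqref{rholip},
$\rho(\zeta(s),s)>\mu(t)-c_1\sigma(s-t)=\mu(s)$. Thus $\beta^s$ is admissible
at $(z(s),s)$. Taking the supremum over $\beta$ completes the proof.
\end{proof}

We next turn this estimate into linear differential inequalities. Let
$\alpha\triangleq2(m+1)\sigma^{-1}\ln q$.

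\begin{Lemma}[Coupled Smooth Certificates]\label{lem:smooth}
There are smooth functions $b_1,\dots,b_q:\X\times[-1,T]\to[0,1]$ such that:
\begin{enumerate}
\item[(i)] $\partial_tb_i+\nabla b_i\cdot f(x,u,d)\ge-\alpha(b_i+\bar b)$ for
all $d\in\D$ and all $u\in\U$ with $|u-v_i|\le\sigma$;
\item[(ii)] $b_i(x,s)=0$ if $x\in\tg$ and $s\in[T-4\sigma,T]$;
\item[(iii)] $\bar b(x,s)\ge1/q$ if $t\in[0,T]$, $\rho(x,t)\ge\eps$ and
$s\in[t-4\sigma,t]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Put $a_i=F(\theta_i)$, where $F(\theta)=\theta$ if $q=1$, and otherwise
\[
F(\theta)=\frac{q^{\min\{1,(m+1)\theta\}}-1}{q-1}.
\]
Wherever some $\beta$ is admissible we have $\bar a\ge1/q$. For $q\ge2$ this
follows from \eqref{cara}, and for $q=1$ it holds because $\theta_1=1$ there.
We claim that along a segment as in Lemma~\ref{lem:budget},
\begin{equation}
a_i(z(s),s)-a_i(z(t),t)\ge-\alpha\int_t^s(a_i+\bar a)(z(\tau),\tau)\,d\tau .
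\label{weak}
\end{equation}
If $q=1$, then $\theta_1\in\{0,1\}$, and Lemma~\ref{lem:budget} on short
subintervals shows that it is nondecreasing along the segment.

Let $q\ge2$. Along the segment $\theta_i+\tau/\sigma$ is nondecreasing, and
$F$ is nondecreasing and Lipschitz. So $a_i$ is a nondecreasing function of
$\tau$ minus a linear one. Its increment is therefore at least the integral of
its almost everywhere derivative $\dot a_i$. Consider an interior time at
which $\dot a_i$ exists. If $\theta_i=0$, then $a_i$ is at a minimum and
$\dot a_i=0$. If $\theta_i>0$, then with $F'_-$ the left derivative,
\[
\dot a_i\ge-\frac{F'_-(\theta_i)}\sigma
\ge-\frac{(m+1)\ln q}{\sigma}\Big(a_i+\frac1{q-1}\Big)
\ge-\alpha(a_i+\bar a),
\]
since $1/(q-1)\le2/q\le2\bar a$. This proves \eqref{weak}.

Let $\chi$ be a fixed smooth probability density supported in
$\{|x'|\le\sigma\}\times[\sigma/2,\sigma]$, and define
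\[
b_i(x,t)=\int\chi(x',t')\,a_i(x-x',t-t')\,dx'\,dt' .
\]
Fix $x,t,u,d$ as in (i) and $0<h\le\sigma/(2M)$. Consider the segment leaving
$x-x'$ at time $t-t'$ with velocity $f(x,u,d)$, for a duration $h$. It stays
within $2\sigma$ of $x$ and within the times $[-2,T]$. By \eqref{lip} it meets
the hypotheses of Lemma~\ref{lem:budget}. Integrating \eqref{weak} against
$\chi$, dividing by $h$ and letting $h\to0$ gives (i).

In (ii), every point entering the convolution has $\rho\le6\Lambda\sigma$.
After the shift by $\sigma f$ this is at most $c_0\sigma\le\mu$, so no $\beta$
is admissible. In (iii), every such point has, after the shift,
$\rho\ge(C_0-c_0)\sigma>\mu(-2)$. So every $\beta$ is admissible and
$\bar a\ge1/q$.
\end{proof}

The $b_i$ depend on time, whereas observables may depend only on the state.
To remove time we use a Jackson kernel. Set $\Theta\triangleq T+2$ and
\[
\eta\triangleq\frac{e^{-2\alpha T}}{12q},\qquad
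n_1\triangleq\lceil10\Theta/\sigma\rceil,\qquad
n_2\triangleq\lceil\ln(1/\eta)\rceil,\qquad N\triangleq2n_1n_2+1 .
\]

\begin{Lemma}[A Concentrated Kernel]\label{lem:kernel}
There is a $\Theta$-periodic trigonometric polynomial $k\ge0$, of degree at
most $n_1n_2$, with $\int_{|s|\le\Theta/2}k=1$ and
$\int_{\sigma\le|s|\le\Theta/2}k\le\eta$.
\end{Lemma}
\begin{proof}
Let $S(z)=\sin(n_1z)/(n_1\sin z)$, and take $k(s)$ proportional to
$S(\pi s/\Theta)^{2n_2}$. We have $S\ge1/2$ for $|z|\le1/n_1$, and
$|S|\le\pi/(2n_1|z|)$ for $|z|\le\pi/2$. Put $z_0=\pi\sigma/\Theta$, so that
$n_1z_0\ge10\pi$. The fraction of the mass in the tail is at most
\[
\frac{2z_0\,(\pi/(2n_1z_0))^{2n_2}}{(2/n_1)\,2^{-2n_2}}
=\pi\Big(\frac{\pi}{n_1z_0}\Big)^{2n_2-1}
\le\pi\,10^{1-2n_2}\le e^{-n_2}\le\eta . \qedhere
\]
\end{proof}

Let $s_l=l\Theta/N$ for $l=1,\dots,N$. Sampling at these nodes identifies the
trigonometric polynomials of degree at most $n_1n_2$ with $\R^N$. Let $A$ be
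the matrix of differentiation in these coordinates. The quadrature rule with
equal weights $\Theta/N$ is exact for products of two such polynomials, so
$A^\top=-A$.

Define the observables $\psi=(\psi_{il})\in\R^{qN}$, with blocks
$\psi_i\in\R^N$, and the weights $p(\tau)\in\R^N$ by
\[
\psi_{il}(x)\triangleq\int_{-1}^Tk(s_l-s)\,b_i(x,s)\,ds,\qquad
p_l(\tau)\triangleq\frac\Theta N\,k(\tau-2\sigma-s_l).
\]
Then $p\ge0$, $\sum_lp_l=1$ and $\dot p=-Ap$. Let $k_2$ be the periodic
convolution of $k$ with itself. Its mass outside $[-2\sigma,2\sigma]$, modulo
$\Theta$, is at most $2\eta$. Exactness of the quadrature gives
\begin{equation}
\sum_lp_l(\tau)\,k(s_l-s)=k_2(\tau-2\sigma-s).
\label{quad}
\end{equation}
For $y=(y_1,\dots,y_q)\in\R^{qN}$ and a parameter $B\ge0$, set
\[
(K_0y)_i\triangleq-Ay_i-\alpha(y_i+\bar y),\qquad
(L_0u)_{il}\triangleq\nu_i\cdot u,\qquad
\gamma_{il}\triangleq k(s_l-T)+B\,\nu_i\cdot v_i .
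\]

\begin{Lemma}[A One-Sided Linear Model]\label{lem:obs}
For $B$ large enough,
\begin{equation}
\nabla\psi(x)f(x,u,d)\ge K_0\psi(x)+BL_0u-\gamma
\qquad\text{on }\Omega\times\U\times\D .
\label{oneside}
\end{equation}
Moreover, $\max_ip(T)\cdot\psi_i(x)\le2\eta$ for $x\in\tg$, and
$\max_ip(t)\cdot\psi_i(x)\ge5/(6q)$ whenever $t\in[0,T]$ and
$\rho(x,t)\ge\eps$.
\end{Lemma}
\begin{proof}
Integration by parts and $0\le b_i\le1$ give
\[
(A\psi_i)_l=\int_{-1}^Tk'(s_l-s)\,b_i\,ds
\ge-k(s_l-T)+\int_{-1}^Tk(s_l-s)\,\partial_sb_i\,ds .
\]
The $(i,l)$ component of the left side of \eqref{oneside} minus the right side
is
\[
\Big[\nabla\psi_{il}\cdot f+(A\psi_i)_l+\alpha(\psi_{il}+\bar\psi_l)
+k(s_l-T)\Big]+B\,\nu_i\cdot(v_i-u).
\]
The last term is nonnegative. When $|u-v_i|\le\sigma$, the bracket is
nonnegative by Lemma~\ref{lem:smooth}(i). On the compact set
$\{u\in\U\mid|u-v_i|\ge\sigma\}$, the function $\nu_i\cdot(v_i-u)$ has a
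positive lower bound, and the bracket is bounded. So a large $B$ gives
\eqref{oneside}.

By \eqref{quad},
$p(\tau)\cdot\psi_i(x)=\int_{-1}^Tk_2(\tau-2\sigma-s)\,b_i(x,s)\,ds$. For
$\tau\in[0,T]$, the window $[\tau-4\sigma,\tau]$ lies in $[-1,T]$ and carries
kernel mass at least $1-2\eta\ge5/6$. The rest of $[-1,T]$ carries at most
$2\eta$, because $T+1<\Theta$. The two remaining claims follow from parts (ii)
and (iii) of Lemma~\ref{lem:smooth}.
\end{proof}

The control law is as follows. At the times $\tau_j=t+j\Delta$, choose
\begin{equation}
i\in\arg\max_{i'}\ p(\tau_j)\cdot y_{i'}(\tau_j),\qquad
\text{and hold }u=v_i\text{ on }[\tau_j,\tau_{j+1}).
\label{law}
\end{equation}
In the true system it is applied with $y=\psi(\xi)$.

\begin{Lemma}[Switching Law]\label{lem:switch}
For every $H>0$ there is $\Delta>0$ with the following property. Let
$t\in[0,T]$, and let $y:[t,T]\to\R^{qN}$ be bounded by $H$ and $H$-Lipschitz.
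Suppose that $u$ obeys \eqref{law}, that $\max_ip(t)\cdot y_i(t)\ge3/(4q)$,
and that almost everywhere
\begin{equation}
\dot y\ge K_0y+BL_0u-\gamma-(\eta/T)\one .
\label{ineq}
\end{equation}
Then $\max_ip(T)\cdot y_i(T)\ge5\eta$.
\end{Lemma}
\begin{proof}
The functions $W_i=p\cdot y_i$ have a Lipschitz constant $H'$ determined by
$H$ and $p$. While $v_i$ is held, we therefore have
$\bar W\le W_i+2H'\Delta$. Take the inner product of the $i$th block of
\eqref{ineq} with $p\ge0$. The terms containing $B$ cancel because $u=v_i$.
In $\dot W_i$, the terms containing $A$ cancel because $\dot p=-Ap$ and
$A^\top=-A$. Using \eqref{quad}, we get
\[
\dot W_i\ge-2\alpha W_i-k_2(\tau-2\sigma-T)-\eta/T-2\alpha H'\Delta .
\]
The argument of $k_2$ stays in $[-\Theta+2\sigma,-2\sigma]$, so that term
integrates to at most $2\eta$. At a sampling time the active $W_i$ is replaced
by one at least as large. Choose $\Delta$ with $2\alpha H'\Delta T\le\eta$. At
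time $T$ the active $W_i$ is then at least
\[
e^{-2\alpha T}\frac3{4q}-2\eta-\eta-\eta=5\eta . \qedhere
\]
\end{proof}

It remains to realize \eqref{ineq} by a linear model with a centered ball of
errors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $B$ as in Lemma~\ref{lem:obs}. Let $\delta\ge M$ bound every component of
the difference between the two sides of \eqref{oneside} on
$\Omega\times\U\times\D$. Choose $G>0$ with
$\|\delta\one-\gamma\|_\infty\,\delta T/G\le\eta/T$. Write
$g=(g_x,g_0,y)\in\R^n\times\R\times\R^{qN}$ and define
\[
\Psi(x)=\big(x,\ G,\ \psi(x)\big),\qquad
\kappa(g,u,d)=\Big(0,\ 0,\ K_0y+BL_0u+(\delta\one-\gamma)\frac{g_0}G\Big).
\]
The first two blocks of the residual are $f$ and $0$. By \eqref{oneside}, the
entries of the third lie in $[-\delta,0]$. Hence $\delta^*\le\delta$. Let $\E$
be the ball \eqref{ball}, and let
\[
\tg_\G=\Big\{g\ \Big|\ \|g\|_\infty\le1+\max_\Omega\|\Psi\|_\infty,\quad
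p(T)\cdot y_i\le3\eta\ \text{ for all }i\Big\}.
\]
This polytope contains $\Psi(\tg\cap\Omega)$ by Lemma~\ref{lem:obs}. We have
thus defined an SA game, and Theorem~\ref{thm:old} gives the first inclusion
in \eqref{tight}.

Now let $x\in\X_0\setminus\brs^-(\tg_\eps,t)$, so that $\rho(x,t)\ge\eps$.
Every trajectory of \eqref{sa} from $\Psi(x)$ has $|g_0-G|\le\delta T$ and
$\omega\ge-\delta\one$. By the choice of $G$, its block $y$ satisfies
\eqref{ineq}. Trajectories starting in $\Psi(\X_0)$ are uniformly bounded and
uniformly Lipschitz. By Lemmas~\ref{lem:obs} and \ref{lem:switch}, the law
\eqref{law} gives $\max_ip(T)\cdot y_i(T)\ge5\eta$ against every strategy.
The endpoints therefore lie in a compact set disjoint from $\tg_\G$, on which
$J_\G$ has a positive minimum. So $V^-_\G(\Psi(x),t)>0$, which is the second
inclusion.

Apply the same law in the true system, and suppose that $\xi(T)\in\tg$. Then
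$\xi$ lies in $\Omega$, so $\Psi(\xi)$ is a trajectory of \eqref{sa} that
obeys \eqref{law} and ends in $\tg_\G$. We have just shown this to be
impossible.

Finally, $n_k-n=1+q(2n_1n_2+1)$. Here $n_1=O(1/\eps)$ and
$n_2=\lceil2\alpha T+\ln(12q)\rceil=O(1+m\ln q/\eps)$, with constants
depending only on $M$ and $T$. This gives \eqref{count}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Each $\psi_{il}$ is obtained from a $[0,1]$-valued function by integration
against the fixed kernels $\chi$ and $k$. These observables therefore lie in
a bounded subset of $C^2(\X)$ that does not depend on $f$ or $\tg$. By the
Arzel\`a--Ascoli theorem and the density assumption, one finite set
$\phi_1,\dots,\phi_J$ approximates all of them, with their gradients, to any
prescribed accuracy on $\Omega$.

Choose $J$ so that there always exist combinations
$\tilde\psi_{il}=\sum_{j\le J}\lambda_{ilj}\phi_j$ that are within $\eta$ of
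$\psi_{il}$ on $\Omega$ and satisfy \eqref{oneside} with a loss of at most
$\eta/T$ in each component. The accuracy this requires depends only on $M$,
$K_0$, $\eta$ and $T$.

Let the augmented state consist of $g_x\in\R^n$ and blocks $g^0$ and
$g^{ilj}$ in $\R^{qN}$. With $\mathbf e_{il}$ the coordinate vectors, take
\[
\Psi^0=0,\quad\Psi^{ilj}=\phi_j\mathbf e_{il},\qquad
\kappa_x=0,\quad\kappa^0=K_0g^0+L_0u,\quad\kappa^{ilj}=K_0g^{ilj}.
\]
Neither $f$ nor $\tg$ enters this definition. For a given game, consider the
linear map $Qg=Bg^0+\sum\lambda_{ilj}g^{ilj}$. It satisfies
$Q\Psi=\tilde\psi$ and $Q\kappa(g,u,d)=K_0Qg+BL_0u$. Hence
$Qr\ge-\gamma-(\eta/T)\one$ on $\Omega\times\U\times\D$, and by convexity
$Q\omega$ obeys the same bound for all $\omega\in\E$. So $y=Qg$ satisfies
\eqref{ineq} along every trajectory of \eqref{sa}.

By Lemma~\ref{lem:obs} and convexity, $\max_ip(T)\cdot(Qg)_i\le3\eta$ on
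$\tg_\G$. If $x\in\X_0$ and $\rho(x,t)\ge\eps$, then
$\max_ip(t)\cdot\tilde\psi_i(x)\ge5/(6q)-\eta\ge3/(4q)$.
Lemma~\ref{lem:switch} now gives $V^-_\G(\Psi(x),t)>0$ as before.
\end{proof}

\section{DEMONSTRATION}\label{sec:demo}

\subsection{Rotation System}

To prove Proposition~\ref{prop:reach}, consider
\[
\dot x=(u+d)\begin{bmatrix}-x_2\\x_1\end{bmatrix},\qquad
|u|\le2,\quad|d|\le1,\quad T=4,
\]
with a radial cutoff outside $|x|\le3$. Let $\tg$ be the closed unit disk
centered at $(2,0)$. Then $\tube=\{1\le|x|\le3\}$. The controller can turn in
either direction at net angular speed at least one. With fast sampling it can
thus bring the final angle arbitrarily close to any chosen value. In
particular $\brs(\tg,0)\supseteq\{1<|x|<3\}$.

Fix $x\in\tube$ and let $z=(-|x|,0)\notin\tg$. Then
$\Psi(z)\notin\tg_\G^{\rm in}$, so some vector $p$ satisfies
$p\cdot\Psi(z)>p\cdot g$ for all $g\in\tg_\G^{\rm in}$. For \eqref{sa},
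\[
p\cdot g(T)=p\cdot e^{KT}\Psi(x)
+\int_0^Tp\cdot e^{K(T-\tau)}(L_1u+L_2d+\omega)\,d\tau .
\]
Let $u_p(\cdot)$ minimize the term in $u$ pointwise, and let
$(d_p,\omega_p)(\cdot)$ maximize the other terms.

Since $T>\pi$, some constant $d\in[-1,1]$ takes the true system from $x$ to
$z$ under $u_p$. This trajectory lies in $\tube$, so it lifts to a trajectory
of \eqref{sa} ending at $\Psi(z)$. Replacing its disturbance and error by
$(d_p,\omega_p)$, and $u_p$ by any control, cannot decrease $p\cdot g(T)$.
The open-loop strategy $(d_p,\omega_p)$ therefore confines $g(T)$ to a compact
subset of $\{g\mid p\cdot g\ge p\cdot\Psi(z)\}$. That set misses
$\tg_\G^{\rm in}$, so $V_\G(\Psi(x),0)>0$. \qed

\begin{Remark}\label{rem:hopf}
In Theorem~\ref{thm:main}, the game value cannot be replaced by the Hopf
expression
\[
\sup_p\Big\{p\cdot e^{KT}\Psi(x)-J_\G^*(p)+\int_0^T\max_u\min_{d,\omega}\,
p\cdot e^{K(T-\tau)}(L_1u+L_2d+\omega)\,d\tau\Big\}.
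\]
Consider the \textit{Avoid} game for the rotation system and let $x\in\tube$.
For each $p$ the maximizing control is open-loop, so some constant disturbance
takes the true state into $\tg$. The quantity in braces is then at most
$p\cdot\Psi(\xi(T))-J_\G^*(p)\le J_\G(\Psi(\xi(T)))\le0$. Yet steering toward
the angle $\pi$ shows that $x\notin\brs^-(\tg_1,0)$, so the game of
Theorem~\ref{thm:main} has positive value at $\Psi(x)$.
\end{Remark}

\subsection{Direction-Matching System}

To prove Theorem~\ref{thm:lower}(a), let $x=(x_1,x_2)\in\R^m\times\R$, and let
$\Pi$ be the projection on the unit ball of $\R^m$. Consider
\[
\dot x_1=d_1,\qquad \dot x_2=\Pi(x_1)\cdot u-h_\U(\Pi(x_1))+2\eps+d_2,
\qquad|d_1|\le1,\quad d_2\in[0,2],
\]
with $T=3$ and $\tg=\{|x_1|\le1,\ 0\le x_2\le4\eps\}$. Start at the origin.
Maximizing $\Pi(x_1)\cdot u$ with sampling period $\Delta$ gives
$x_2(3)\ge6\eps-6\Delta$. Hence $0\notin\brs^-(\tg_\eps,0)$.

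Suppose that $n_k\le q_*(\eps)-2$. Let $\nu_j$ be the unit normals of
$q_*(\eps)$ disjoint caps, and put $z_j=(\nu_j,2\eps)$. By Radon's theorem
there are probability vectors $\lambda,\lambda'$ with disjoint supports such
that
\[
\sum_j\lambda_j\Psi(z_j)=\sum_j\lambda'_j\Psi(z_j)\triangleq g^* .
\]
The adversary uses Lemma~\ref{lem:mix} in three phases.
\begin{enumerate}
\item On $[0,1]$ it mixes the paths $(\tau\nu_j,2\eps\tau)$ with weights
$\lambda$. Each can be followed under any control, by taking $d_1=\nu_j$ and
$d_2=h_\U(x_1)-x_1\cdot u\in[0,2]$. This brings $g$ to $g^*$.
\item On $[1,2]$ the current control lies in at most one cap. So one of
$\lambda,\lambda'$ is supported on indices whose caps do not contain it. For
these indices, $d_1=0$ and $d_2=h_\U(\nu_j)-\nu_j\cdot u-2\eps\in[0,2]$ give
$f(z_j,u,d)=0$. Using that vector of weights, and $\lambda$ if both qualify,
the adversary holds $g$ at $g^*$.
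\item On $[2,3]$ it mixes the paths $((3-\tau)\nu_j,2\eps(\tau-1))$ with
weights $\lambda$, as in the first phase but with $d_1=-\nu_j$.
\end{enumerate}
For each $j$, the three pieces form a true trajectory ending in $\tg$ under a
constant control outside the $j$th cap. So all the states used lie in $\tube$.
The adversary's inputs are Borel functions of time and the current control,
and are therefore non-anticipative. The final state is
$\Psi(0,4\eps)\in\tg_\G$. Thus $0\in\env(0)$, and the SA game is not
$\eps$-tight. \qed

\subsection{Lookup-Table System}

The \textit{sign rank} of a $\pm1$ matrix is the least rank of a real matrix
whose entries have those strict signs. There is an absolute $c'>0$ such that,
for every $N$, some $N\times N$ sign matrix has sign rank at least $c'N$
\cite{alon}.

To prove Theorem~\ref{thm:lower}(b), take $N=\lfloor1/(2\eps)\rfloor$ and
$h=1/N$. Index such a matrix $(S_{ca})$ by $\Gamma=\{h,2h,\dots,1\}$. Put
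$w(a,c)=0$ if $S_{ca}=1$, and $w(a,c)=h$ otherwise. Extend $w$ to a
$1$-Lipschitz function $\R^2\to[0,h]$. Let $\chi_j$ be the symmetric tent
function supported on $[j,j+1]$ with integral one. Consider
\[
\dot x_1=\chi_1(x_4)d_1,\quad\dot x_2=\chi_3(x_4)d_2,\quad
\dot x_3=\chi_2(x_4)\,w(x_1,x_2),\quad\dot x_4=1,
\]
with $d\in[-1,1]^2$ and $T=4$. The control has no effect. The target is
\[
\tg=\{(a,\,0,\,w(a,c)-h,\,4+c)\mid a,c\in\Gamma\}\ \cup\
\big([0,1]^3\times\{4\}\big).
\]

For $c\in\Gamma$, every trajectory from $x^c=(0,c,0,c)$ at time $0$ ends with
$x_4=4+c$ and $x_3=w(x_1,c)$. The function $x_3-w(x_1,x_4-4)$ is
$\sqrt2$-Lipschitz and $c\ge h$, so the endpoint is at distance at least
$h/\sqrt2>\eps$ from $\tg$. Thus $x^c\notin\brs^-(\tg_\eps,0)$.

The disturbance $d=(a,-c)$, with $a\in\Gamma$, takes $x^c$ to
$(a,0,w(a,c),4)\in\tg$ at time $4-c$. So this path, including $x^c$, lies in
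$\tube$. If $S_{ca}=1$, its endpoint is $z_a\triangleq(a,0,0,4)$. If
$S_{ca}=-1$, the trajectory leaving $z_a$ at time $4-c$ ends in $\tg$ at time
$4$, and so also lies in $\tube$.

Suppose that the convex hulls of $\{\Psi(z_a)\mid S_{ca}=1\}$ and
$\{\Psi(z_a)\mid S_{ca}=-1\}$ meet. By Lemma~\ref{lem:mix}, the adversary can
reach a common point at time $4-c$ with a mixture of paths of the first kind.
It can then continue with a mixture of paths of the second kind. The final
state lies in $\conv\Psi(\tg)\subseteq\tg_\G$, so $x^c\in\env(0)$.

In an $\eps$-tight game the two hulls are therefore disjoint. For each $c$,
some affine function $\ell_c$ then satisfies $S_{ca}\,\ell_c(\Psi(z_a))>0$ for
all $a$. The matrix $(\ell_c(\Psi(z_a)))$ has rank at most $n_k+1$. Hence
$n_k+1\ge c'N\ge c'/(4\eps)$. \qed

\section{CONCLUSION}

For bounded, Lipschitz, input-affine systems, SA linear games with sup-norm
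antagonistic error can approximate \textit{Avoid} sets to any accuracy in the
sense of \eqref{tight}. Through complements, the same holds for
\textit{Reach} sets. The model error need not be small. For given $M$ and $T$,
the number of added observables is controlled by the accuracy and the control
set alone.

These results describe what the method can certify, and they do not provide an
efficient algorithm. The small liftings are built from the true value, and no
dimension bound is claimed for those of Corollary~\ref{cor:dict}. When
$q\ge2$, the margin $\eta$ is exponentially small in $1/\eps$. By
Remark~\ref{rem:hopf}, the Hopf formula cannot in general evaluate a tight
game. We have not determined whether Theorem~\ref{thm:main} holds with
Euclidean error balls, and when control is present a gap remains between
Theorems~\ref{thm:main} and \ref{thm:lower}.

\begin{thebibliography}{99}
\bibitem{mitchell} I.~M. Mitchell, A.~M. Bayen and C.~J. Tomlin, ``A
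time-dependent Hamilton-Jacobi formulation of reachable sets for continuous
dynamic games,'' \emph{IEEE Trans. Autom. Control}, 50(7):947--957, 2005.

\bibitem{darbon} J. Darbon and S. Osher, ``Algorithms for overcoming the curse
of dimensionality for certain Hamilton--Jacobi equations arising in control
theory and elsewhere,'' \emph{Res. Math. Sci.}, 3:19, 2016.

\bibitem{envelopes} W. Sharpless, Y.~T. Chow and S. Herbert, ``Conservative
linear envelopes for nonlinear, high-dimensional, Hamilton-Jacobi
reachability,'' preprint, 2024.

\bibitem{source} W. Sharpless, Y.~T. Chow and S. Herbert, ``State-augmented
linear games with antagonistic error for high-dimensional, nonlinear
Hamilton-Jacobi reachability,'' arXiv:2403.16982, 2024.

\bibitem{balim} H. Balim, A. Aspeel, Z. Liu and N. Ozay, ``Koopman-inspired
implicit backward reachable sets for unknown nonlinear systems,''
arXiv:2306.07113, 2023.

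\bibitem{aspeel} A. Aspeel and N. Ozay, ``A simulation preorder for
Koopman-like lifted control systems,'' arXiv:2401.14909, 2024.

\bibitem{heeg} J. Heeg and K. Worthmann, ``Limitations of LTI Koopman modeling
for nonlinear control systems,'' arXiv:2604.25290, 2026.

\bibitem{shang} X. Shang, M. Haseli, J. Cort\'es and Y. Zheng, ``On the
existence of Koopman linear embeddings for controlled nonlinear systems,''
arXiv:2602.14537, 2026.

\bibitem{sutavani} S. Sutavani and U. Vaidya, ``Spectral Koopman-Hopf formula
for reachability with adversary,'' arXiv:2609.06878, 2026.

\bibitem{krasovskii} N.~N. Krasovskii and A.~I. Subbotin,
\emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{krylov} N.~V. Krylov, ``On the rate of convergence of
finite-difference approximations for Bellman's equations with variable
coefficients,'' \emph{Probab. Theory Related Fields}, 117:1--16, 2000.

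\bibitem{geromel} J.~C. Geromel and P. Colaneri, ``Stability and stabilization
of continuous-time switched linear systems,'' \emph{SIAM J. Control Optim.},
45(5):1915--1930, 2006.

\bibitem{prajna} S. Prajna and A. Rantzer, ``On the necessity of barrier
certificates,'' in \emph{Proc. 16th IFAC World Congress}, 2005.

\bibitem{evans} L.~C. Evans and P.~E. Souganidis, ``Differential games and
representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,''
\emph{Indiana Univ. Math. J.}, 33(5):773--797, 1984.

\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton
University Press, 1970.

\bibitem{alon} N. Alon, P. Frankl and V. R\"odl, ``Geometrical realization of
set systems and probabilistic communication complexity,'' in \emph{Proc. 26th
IEEE Symp. Foundations of Computer Science}, pp.~277--280, 1985.
\end{thebibliography}
\end{document}
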